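# The exact approximation threshold of safe control in diatomic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional dynamic programming with two atoms gives each policy of a Markov decision process (MDP) a pessimistic value, its left Bellman average value-at-risk (BAVaR) at level $\alpha$. Achab and Neu maximize this value in *balanced* MDPs, where all policies have the same expected return, and leave open whether that assumption can be relaxed. We determine exactly what is lost without it. The *shortfall* of a policy is the optimal expected return minus its left BAVaR. For any MDP, we compute a deterministic stationary policy whose shortfall is within a factor $\rho_\alpha+\varepsilon$ of the best stationary one, where
$$\rho_\alpha=\frac{1}{1-\alpha^{\alpha/(1-\alpha)}} .$$
The running time is polynomial for every fixed discount factor. Achieving $\rho_\alpha-\varepsilon$ is NP-hard, even under the weaker assumption that Achab and Neu propose. If one policy must serve all initial states, the best possible factor is exactly $1+1/\alpha$. For risky control, no finite factor is achievable in polynomial time unless P = NP.

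## 1. Introduction

This paper studies how well a risk-averse agent can plan when it summarizes its return by two numbers. Classical dynamic programming (DP) keeps one number per state-action pair, the expected return. Distributional methods keep an approximation of the whole law (Bellemare et al., 2017). Achab and Neu (2021) consider the smallest nontrivial case: two atoms $Q_1^\pi\le Q_2^\pi$ with weights $\alpha$ and $1-\alpha$, updated by a 2-Wasserstein projection. For deterministic policies, they show that $Q_1^\pi$ is the value of a robust MDP and defines a coherent risk measure.

Their control results need a balanced MDP. There, a *safe* policy maximizing $Q_1^\pi$ and a *risky* policy maximizing $Q_2^\pi$ are both found by value iteration. The agent can thus break ties between optimal policies, but cannot give up any expected return for safety. Achab and Neu call this the main limitation of their work. They suggest replacing balance by the condition $\arg\max_a Q_1(x,a)=\arg\min_a Q_2(x,a)$.

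Related objectives are known to be difficult. Mean-variance optimization is NP-hard (Mannor and Tsitsiklis, 2011), and few functionals of the return can be optimized exactly by DP (Marthe et al., 2023). The average value-at-risk (AVaR) of the true return can be optimized by adding the accumulated reward to the state (Bäuerle and Ott, 2011; Muni et al., 2026). However, acting greedily on it fails (Lim and Malik, 2022), as does the risk-level recursion of Chow et al. (2015) (see Hau et al., 2023; Godbout and Durand, 2025). Robust MDPs with general non-rectangular uncertainty are NP-hard (Wiesemann et al., 2013), even with two kernels (Li, 2025). Achab et al. (2023) obtain a contractive control operator by keeping only one step of randomness, but their agent still maximizes the mean. We know of no approximation guarantee or hardness result for BAVaR control outside balanced MDPs.

So how much of safe control survives without balance? The answer is a constant factor, which we find exactly.

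- **One initial state.** The threshold for polynomial-time approximation of the shortfall is $\rho_\alpha$ (Theorems 6 and 10). It equals $2$ at $\alpha=1/2$, tends to $e/(e-1)$ as $\alpha\to1$, and grows like $1/(\alpha\ln(1/\alpha))$ as $\alpha\to0$.
- **All initial states.** Some policy is within $1+1/\alpha$ of optimal everywhere, and no smaller factor can be guaranteed, whatever the computing time (Theorems 6 and 12).
- **Risky control.** It is NP-hard to decide whether any policy has $Q_2^\pi$ above the optimal expected return (Theorem 13).

Both lower bounds for safe control hold under the condition suggested by Achab and Neu.

Some of our tools are borrowed. The weights in Theorem 10 come from the equalization argument used for randomized ski rental (Karlin et al., 1994). Encoding a truth assignment in a memoryless policy goes back to Littman (1994), and Lusena et al. (2001) amplify such reductions. Appendix A approximates a Pareto set on a geometric grid, as in Papadimitriou and Yannakakis (2000). The main new ingredients are a rounding inequality (Lemma 4) and a family of MDPs on which it is tight (Lemma 9).

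Section 2 sets up the problem. Section 3 gives the algorithm and Section 4 the matching lower bounds. Section 5 treats risky control, and Section 6 shows that two simpler algorithms have unbounded ratios. Section 7 concludes.

**Notations.** Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,1)$. The indicator of an event $H$ is $\mathbb I_H$. The level $\alpha\in(0,1)$ is fixed, and we write $\lambda(t)=1+(1-\alpha)t$. In complexity statements all data are rational and written in binary.

## 2. Background

### 2.1 Diatomic policy evaluation

An MDP has a finite state space $\mathcal X$, finite action sets, a kernel $P$, rewards $r(x,a,y)$ and a discount factor $\gamma\in(0,1)$. When a state has a single action, we omit that action from the notation. We write $\Pi$ for the set of stationary, possibly randomized, policies. The usual risk-neutral value functions are $Q^\pi$, $Q^*$ and $V^*$.

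Fix $\pi\in\Pi$ and $(x,a)$. Draw $Y\sim P(\cdot|x,a)$, then $A'\sim\pi(\cdot|Y)$, and an independent index $I$ equal to $1$ with probability $\alpha$ and to $2$ otherwise. The *left and right BAVaRs* $Q_1^\pi(x,a)$ and $Q_2^\pi(x,a)$ are the means of the lowest $\alpha$-fraction and of the highest $(1-\alpha)$-fraction of the law of
$$r(x,a,Y)+\gamma\,Q_I^\pi(Y,A'). \tag{1}$$
We use three facts from Achab and Neu (2021, Section 3.1):

- This recursion is a $\gamma$-contraction in sup norm, so it has a unique solution.
- $\alpha Q_1^\pi+(1-\alpha)Q_2^\pi=Q^\pi$.
- $Q_1^\pi\le Q^\pi\le Q_2^\pi$.

### 2.2 Safe control without balance

Adding a constant to all rewards changes every ratio between values of $Q_1^\pi$. We therefore measure these values from the risk-neutral optimum.

**Definition 1 (Shortfall).** The shortfall of $\pi$ and the optimal shortfall are
$$\Delta^\pi(x,a)=Q^*(x,a)-Q_1^\pi(x,a)\ge0,\qquad \Delta^*(x,a)=\inf_{\pi\in\Pi}\Delta^\pi(x,a).$$
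A policy is *$\rho$-safe at $(x,a)$* if $\Delta^\pi(x,a)\le\rho\,\Delta^*(x,a)$.

The shortfall is the expected return given up, $Q^*-Q^\pi$, plus the remaining risk, $Q^\pi-Q_1^\pi$. If all rewards are nonpositive and $\rho\ge1$, a $\rho$-safe policy also minimizes the risk-adjusted cost $-Q_1^\pi$ within a factor $\rho$.

An MDP is *balanced* if $Q^*(x,a)=V^*(x)$ for all $(x,a)$. Achab and Neu prove that a balanced MDP has a policy that is $1$-safe everywhere. We call an MDP *aligned* if their weaker condition holds for every policy:
$$\arg\max_a Q_1^\pi(x,a)=\arg\min_a Q_2^\pi(x,a)\qquad\text{for all }x\in\mathcal X,\ \pi\in\Pi .$$

For each pair $(x,a)$ we may add a state with no incoming transition, whose only action behaves like $(x,a)$. It therefore suffices to bound shortfalls at single-action states, which we denote by $x_0$.

### 2.3 Cost coordinates

We shape the rewards by the potential $V^*$ (Ng et al., 1999). Put
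$$c(x,a,y)=V^*(x)-r(x,a,y)-\gamma V^*(y),\qquad \bar c(x,a)=\mathbb E\,c(x,a,Y)=V^*(x)-Q^*(x,a)\ge0 .$$
We encode the two atoms by the pair
$$p^\pi(x,a)=\Big(V^*(x)-Q^\pi(x,a),\ \ \alpha\big(V^*(x)-Q_1^\pi(x,a)\big)\Big).$$
For $p\in\mathbb R^2$, write $g(p)$ and $\ell(p)$ for the two coordinates, and define
$$s(p)=\ell(p)-\alpha g(p),\qquad J(p)=\Big[\frac{g(p)-\ell(p)}{1-\alpha},\ \frac{\ell(p)}{\alpha}\Big].$$
Then $s(p^\pi)\ge0$ and $J(p^\pi)=[V^*-Q_2^\pi,\ V^*-Q_1^\pi]$. At a single-action state, $\ell(p^\pi(x_0))=\alpha\Delta^\pi(x_0)$.

Let $Y\sim P(\cdot|x,a)$ and a random pair $p'=(g',\ell')$ be defined on a common finite probability space. Writing $c=c(x,a,Y)$ and $\bar c=\bar c(x,a)$, define the *backup*
$$\mathcal B_{x,a}[p']=\Big(\bar c+\gamma\,\mathbb E g',\ \ \alpha\bar c+\min_{z\in\mathbb R}\mathbb E\max\big\{\gamma\ell',\ \alpha(z-c),\ (1-\alpha)(c-z)+\gamma g'\big\}\Big). \tag{2}$$

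**Lemma 2 (Properties of the backup).**

(i) Fixed point: $p^\pi(x,a)=\mathcal B_{x,a}[p^\pi(Y,A')]$.

(ii) Lower bounds: if $p=\mathcal B_{x,a}[p']$, then $\ell(p)\ge\gamma\,\mathbb E\ell(p')$ and $s(p)\ge\gamma\,\mathbb Es(p')$.

(iii) Perturbation: if $q'\le p'+m\mathbf 1$ for a random variable $m\ge0$, then $\mathcal B_{x,a}[q']\le\mathcal B_{x,a}[p']+\gamma\,\mathbb E[m]\,\mathbf 1$.

(iv) Linear case: if some constant $z$ lies in $c+\gamma J(p')$ almost surely, then $\mathcal B_{x,a}[p']=(\bar c,\alpha\bar c)+\gamma\,\mathbb Ep'$.

*Proof.* (i) The first coordinate is the Bellman equation. For the second, let $C$ be $V^*(x)$ minus the variable (1). Then $\ell(p^\pi(x,a))$ is $\alpha$ times the mean of the highest $\alpha$-fraction of $C$. By the formula of Rockafellar and Uryasev (2002), it equals $\min_z\{\alpha z+\mathbb E(C-z)_+\}$.

Given $(Y,A')$, the variable $C$ takes two values, and the larger has weight $\alpha$. With $p'=p^\pi(Y,A')$ this gives
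$$\mathbb E[(C-z)_+\mid Y,A']=\max\{0,\ \alpha(c-z)+\gamma\ell',\ c-z+\gamma g'\}.$$
Taking $\alpha(c-z)$ out of the maximum yields (2).

(ii) Keeping only the first term of the maximum gives $\ell(p)\ge\alpha\bar c+\gamma\,\mathbb E\ell'$. Both claims follow.

(iii) Each term of the maximum, and also $\gamma g'$, increases by at most $\gamma m$.

(iv) At this $z$ the first term of the maximum is the largest, so the bound in the proof of (ii) is attained. ∎

## 3. Safe control in arbitrary MDPs

We first optimize over policies with memory, and then round to a stationary policy.

### 3.1 Plans

**Definition 3 (Plans).** The sets $S(x,a)\subseteq\mathbb R^2$, with $S(x)=\bigcup_aS(x,a)$, are the smallest sets such that

- $p^\pi(x,a)\in S(x,a)$ for every $\pi\in\Pi$;
- $\mathcal B_{x,a}[p']\in S(x,a)$ whenever $p'\in S(Y)$ almost surely.

Their elements are called *plans*.

A plan describes an agent that uses memory and randomness for finitely many steps and then settles on a stationary policy. By Lemma 2(i), every plan is a backup of plans. By (2) and Lemma 2(ii), every plan has $g\ge0$ and $s\ge0$.

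For $0\le t\le1/\alpha$, define
$$f_t=g+ts=(1-\alpha t)\,g+t\,\ell,\qquad \phi_t(x,a)=\inf_{p\in S(x,a)}f_t(p),\qquad\phi_t(x)=\min_a\phi_t(x,a).$$
The function $f_t$ is nondecreasing in both coordinates, and $\phi_t$ is nondecreasing in $t$. The parameter $t$ moves from risk neutrality to our objective:
$$\phi_0(x)=0,\qquad \phi_{1/\alpha}(x_0)\le\Delta^*(x_0). \tag{3}$$

### 3.2 From plans to stationary policies

Consider an agent that, in each state, plays the first action of a plan minimizing $f_t$. It is stationary because it abandons its plan after every step. The next lemma bounds the resulting loss by the slope of $t\mapsto\phi_t$.

**Lemma 4 (Rounding).** Let $0<h\le t\le1/\alpha$, and let $\pi\in\Pi$ be deterministic, with state process $(X_k)$. Put
$$e(x)=\phi_t(x,\pi(x))-\phi_t(x),\qquad \mathcal E(x)=\mathbb E\Big[\sum_{k\ge0}\gamma^ke(X_k)\ \Big|\ X_0=x\Big].$$
Then for every state $x$,
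$$\ell\big(p^\pi(x,\pi(x))\big)\le\alpha\phi_t(x)+\lambda(t)\,\frac{\phi_t(x)-\phi_{t-h}(x)}{h}+\Big(\alpha+\frac{\lambda(t)}h\Big)\mathcal E(x).$$

*Proof.* Write $\tau=t-h$, $\lambda=\lambda(t)$, and
$$D=\frac{\phi_t-\phi_\tau}{h},\qquad \psi=\alpha\phi_t+\lambda D,\qquad \Gamma=\alpha+\frac\lambda h\ge1 .$$
We will use the identity
$$\alpha f_t+\lambda s=\ell+ts. \tag{4}$$
The goal is to show that $(\phi_t,\psi)$ is nearly a supersolution of the backup equation of $\pi$.

Fix $x$, let $a=\pi(x)$ and let $\xi>0$. Choose a plan $p=\mathcal B_{x,a}[p']$, with $p'\in S(Y)$, such that
$$f_t(p)\le\phi_t(x)+e(x)+\xi. \tag{5}$$
For each outcome, choose $q'\in S(Y)$ with
$$f_\tau(q')\le\min\{f_\tau(p'),\ \phi_\tau(Y)+\xi\}.$$
On the outcomes where $q'\le p'$, replace $p'$ by $q'$, and recompute $p$. By Lemma 2(iii), this preserves (5).

Let $H$ be the event $\{g(q')\le g(p')\}$. On $H$ we have $\ell(q')\ge\ell(p')$, thanks to the replacement. Off $H$ we have $s(q')\le s(p')$, because $f_\tau(q')\le f_\tau(p')$. Define
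$$m=\big(f_\tau(p')-f_\tau(q')\big)\,\mathbb I_H\ge0 .$$

*Step 1: the slope at $x$.* Let $\hat p\in S(x,a)$ be the backup of the random pair equal to $q'$ on $H$ and to $p'$ off $H$. By (2) and Lemma 2(iii),
$$g(\hat p)=g(p)+\gamma\,\mathbb E\big[(g(q')-g(p'))\mathbb I_H\big],\qquad \ell(\hat p)\le\ell(p)+\gamma\,\mathbb E\big[(\ell(q')-\ell(p'))\mathbb I_H\big].$$
Hence $\phi_\tau(x)\le f_\tau(\hat p)\le f_\tau(p)-\gamma\,\mathbb Em$. Since $f_\tau(p)=f_t(p)-h\,s(p)$, inequality (5) gives
$$h\,s(p)+\gamma\,\mathbb Em\le hD(x)+e(x)+\xi. \tag{6}$$

*Step 2: the slope at the next state.* On $H$,
$$hD(Y)\le f_t(p')-f_\tau(q')+\xi=h\,s(p')+m+\xi .$$
Off $H$,
$$hD(Y)\le f_t(q')-f_\tau(q')+\xi=h\,s(q')+\xi\le h\,s(p')+m+\xi .$$
Combining these with $\phi_t(Y)\le f_t(p')$ and (4), we obtain
$$\big(\phi_t(Y),\psi(Y)\big)\le p'+\Big(t\,s(p')+\frac\lambda h(m+\xi)\Big)\mathbf 1. \tag{7}$$

*Step 3: one backup.* Let $b=\mathcal B_{x,a}[(\phi_t(Y),\psi(Y))]$. By (7) and Lemma 2(ii)–(iii), then (4), and finally (5)–(6),
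$$\begin{aligned}\ell(b)&\le\ell(p)+t\,s(p)+\frac\lambda h(\gamma\,\mathbb Em+\xi)\\&=\alpha f_t(p)+\frac\lambda h\big(h\,s(p)+\gamma\,\mathbb Em+\xi\big)\\&\le\psi(x)+\Gamma e(x)+2\Gamma\xi .\end{aligned}$$
For the first coordinate, Lemma 2(ii) gives $g(b)\le\bar c+\gamma\,\mathbb Ef_t(p')\le f_t(p)$. The pair $b$ does not depend on $\xi$, so letting $\xi\to0$ yields
$$g(b)=\bar c+\gamma\,\mathbb E\phi_t(Y)\le\phi_t(x)+e(x),\qquad \ell(b)\le\psi(x)+\Gamma e(x). \tag{8}$$

*Step 4: iteration.* Let $w=(\phi_t,\psi)+\Gamma\mathcal E\,\mathbf 1$. We have $\mathcal E(x)=e(x)+\gamma\,\mathbb E\mathcal E(Y)$. So (8) and Lemma 2(iii) give $\mathcal B_{x,\pi(x)}[w(Y)]\le w(x)$ for all $x$. By Lemma 2(iii), this backup operator is a monotone contraction. Its iterates from $w$ therefore decrease to its fixed point, which is $x\mapsto p^\pi(x,\pi(x))$. ∎

### 3.3 Sweeping the risk parameter

By (3), the total increase of $t\mapsto\phi_t(x_0)$ is at most $\Delta^*(x_0)$, so its slope cannot be large everywhere. For $n\ge1$, put
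$$t_j=\frac{j}{\alpha n},\qquad\kappa_n=\prod_{j=1}^n\Big(1+\frac1{n\lambda(t_j)}\Big)^{-1},\qquad\rho_{\alpha,n}=\frac1{1-\kappa_n}.$$

**Lemma 5 (A good parameter exists).** Write $\varphi_j=\phi_{t_j}(x_0)$. Then
$$\min_{1\le j\le n}\big\{\varphi_j+n\lambda(t_j)(\varphi_j-\varphi_{j-1})\big\}\le\rho_{\alpha,n}\,\phi_{1/\alpha}(x_0).$$
Moreover, $\rho_{\alpha,1}=1+1/\alpha$ and $\rho_{\alpha,n}=\rho_\alpha+O(1/n)$.

*Proof.* Let $\Psi$ be the minimum and $d_j=\Psi-\varphi_j$. Then $d_j\le n\lambda(t_j)(d_{j-1}-d_j)$, that is,
$$d_j\le\Big(1+\frac1{n\lambda(t_j)}\Big)^{-1}d_{j-1}.$$
Since $d_0=\Psi$, we get $\Psi-\varphi_n\le\kappa_n\Psi$, which is the first claim.

As $\lambda(1/\alpha)=1/\alpha$, we have $\kappa_1=1/(1+\alpha)$. Finally, comparison with a Riemann sum gives
$$-\ln\kappa_n=\alpha\int_0^{1/\alpha}\frac{dt}{\lambda(t)}+O(1/n)=\frac{\alpha}{1-\alpha}\ln\frac1\alpha+O(1/n).\qquad∎$$

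> **Algorithm 1: Safe Sweep.**
> **Input:** an MDP, a single-action state $x_0$, an integer $n$.
> 1. Compute finite approximations $\hat S(x,a)$ of the sets of plans (Appendix A).
> 2. For $j=1,\dots,n$ and each state $x$, let $\pi_j(x)$ be an action $a$ minimizing $\min_{p\in\hat S(x,a)}f_{t_j}(p)$.
> 3. Evaluate each $\pi_j$ by iterating the recursion of Section 2.1.
>
> **Output:** the policy with the largest computed left BAVaR at $x_0$.

**Theorem 6 (Upper bounds).** Consider any MDP.

(i) One initial pair: for each $(x,a)$, some deterministic stationary policy is $\rho_\alpha$-safe at $(x,a)$.

(ii) All initial pairs: some deterministic stationary policy is $(1+1/\alpha)$-safe at every $(x,a)$.

(iii) Computation: policies achieving these factors up to an additive $\varepsilon$ can be found in time polynomial in the size of the MDP, $1/(1-\gamma)$ and $1/\varepsilon$.

*Proof.* Let $\pi_j(x)\in\arg\min_a\phi_{t_j}(x,a)$, so that $\mathcal E=0$. Apply Lemma 4 with $t=t_j$ and $h=1/(\alpha n)$, and divide by $\alpha$. Lemma 5 and (3) then give
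$$\min_j\Delta^{\pi_j}(x_0)\le\rho_{\alpha,n}\,\phi_{1/\alpha}(x_0)\le\rho_{\alpha,n}\,\Delta^*(x_0). \tag{9}$$

(i) Let $n\to\infty$, and use that there are finitely many deterministic stationary policies.

(ii) Take $n=1$. The policy $\pi_1$ does not depend on $x_0$.

(iii) Appendix A bounds the additional error caused by using $\hat S$ in place of $S$. ∎

## 4. Matching lower bounds

In the MDPs below, an agent can pay to leave a sequence of gambles, and whether it should depends on how it arrived. We first build a component through which it is NP-hard to carry that information.

A *sink* is an absorbing state with zero reward. We use as many copies of the sink as needed, and call an MDP *acyclic* if its only cycles are at sinks.

### 4.1 Channels

**Definition 7 (Channel).** A channel of depth $d$ is a set of states arranged in layers $0,\dots,d$ as follows.

- Layer $0$ consists of two single-action *entries* $u$ and $u'$.
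- Each action in a layer $i<d$ leads to layer $i+1$ with zero reward.
- Each state in layer $d$ has two actions, *exit 1* and *exit 2*.

Given a stationary policy, $\beta$ and $\beta'$ denote the probabilities of taking exit 1 when starting from $u$ and from $u'$.

The *trivial channel* has depth $1$ and a single state in layer $1$. It forces $\beta=\beta'$.

A CNF formula is *monotone* if each clause has only positive literals or only negative literals. Satisfiability of such formulas is NP-complete (Gold, 1978; Garey and Johnson, 1979, problem LO2). We may assume that no clause is empty and that both kinds of clause occur.

**Lemma 8 (Hard channels).** Fix $\xi\in(0,1)$. From a monotone formula one can build in polynomial time a channel with the following properties.

(i) If the formula is satisfiable, some deterministic stationary policy has $(\beta,\beta')=(1,0)$.

(ii) Otherwise, every stationary policy has $|\beta-\beta'|\le\xi$.

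*Proof.* Let the formula have $m$ clauses. A *block* is the following channel of depth $2$. Entry $u$ moves to a uniformly random positive clause, and $u'$ to a uniformly random negative clause. At a clause, the agent chooses one of its variables and moves there. At a variable, exit 1 means "true" and exit 2 means "false".

A satisfying assignment gives a deterministic policy with $(\beta,\beta')=(1,0)$. Conversely, consider a deterministic policy. If $\beta-\beta'=1$, its assignment satisfies the formula. If $\beta-\beta'=-1$, the negated assignment does. In every other case $|\beta-\beta'|\le1-1/m$, since each clause is drawn with probability at least $1/m$ from its entry.

The difference $\beta-\beta'$ is affine in the action distribution of each single state. So for an unsatisfiable formula, the bound $1-1/m$ also holds for randomized policies.

Now chain $\lceil m\ln(1/\xi)\rceil$ blocks, with exits 1 and 2 of each block leading to the entries $u$ and $u'$ of the next. The difference $\beta-\beta'$ of the chain is the product of the differences of its blocks. Both claims follow. ∎

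### 4.2 Ladders

Take a channel of depth $d$ and *prices* $b_1,\dots,b_n>0$. Put
$$K_j=(\alpha\gamma^{d+2})^j,\qquad\sigma_j=\gamma^{d+1}K_{j-1},\qquad\text{so that }K_j=\alpha\gamma\sigma_j .$$
The *ladder* has single-action states $y_0,\dots,y_n$ and $n$ copies of the channel, with entries $u_j,u_j'$ for $1\le j\le n$. We specify costs, meaning negated rewards.

- **Gamble.** From $y_j$, with probability $\alpha$ the agent pays $K_j/\alpha$ and moves to $u'_j$ (to a sink if $j=0$). Otherwise it receives $K_j/(1-\alpha)$ and moves to a sink.
- **Buy.** Exit 1 of channel $j$ costs $\gamma K_{j-1}b_j$ and leads to a sink.
- **Continue.** Exit 2 of channel $j$ is free and leads to $y_{j-1}$.

Every action has nonnegative expected cost, and every state has an action of zero expected cost. Hence $V^*=0$ and $c=-r$.

For a policy with exit probabilities $\beta_j,\beta_j'$ in channel $j$, define $G_0=0$ and
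$$G_j=\beta'_jb_j+(1-\beta_j')G_{j-1},\qquad L_j=\beta_j\,\alpha b_j+(1-\beta_j)(1+G_{j-1}). \tag{10}$$

**Lemma 9 (Values on a ladder).** Let $\pi\in\Pi$ satisfy $\alpha b_j<1+G_{j-1}$ for all $j$.

(i) $p^\pi(y_j)=K_j\,(G_j,\ 1+G_j)$, and $0\in J(p^\pi(y_j))$.

(ii) $\ell(p^\pi(u_j))=\sigma_jL_j$, and $\sigma_jb_j\in J(p^\pi(u_j))$.

(iii) Of two actions at the same state of a channel, one that is more likely to end in that channel's exit 1 has strictly larger $Q_1^\pi$ and strictly smaller $Q_2^\pi$. Equal probabilities give equal values.

In particular, the ladder is aligned if all prices are below $1/\alpha$.

*Proof.* We use induction on $j$. For $j=0$, (i) is immediate. Assume (i) for $j-1$, and put
$$p_{\rm buy}=(b_j,\ \alpha b_j),\qquad p_{\rm cont}=(G_{j-1},\ 1+G_{j-1}).$$
The two exits of channel $j$ have pairs $\gamma K_{j-1}\,p_{\rm buy}$ and $\gamma K_{j-1}\,p_{\rm cont}$. We have $J(p_{\rm buy})=\{b_j\}$, and $b_j$ is interior to
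$$J(p_{\rm cont})=\Big[-\frac1{1-\alpha},\ \frac{1+G_{j-1}}\alpha\Big].$$
The endpoints of $J(p)$ are linear in $p$. So $b_j\in J(p)$ for every convex combination $p$ of $p_{\rm buy}$ and $p_{\rm cont}$.

Apply Lemma 2(iv) backwards through the layers, with $z=\gamma^{-i}\sigma_jb_j$ in layer $i$. It shows that a state-action pair in layer $i$ that ends in exit 1 with probability $\theta$ has
$$p^\pi=\gamma^{-i}\sigma_j\big(\theta\,p_{\rm buy}+(1-\theta)\,p_{\rm cont}\big).$$
Taking $i=0$ gives (ii). Both endpoints of $J(p^\pi)=[-Q_2^\pi,-Q_1^\pi]$ move strictly inwards as $\theta$ grows, which gives (iii).

It remains to treat $y_j$. The pair $(g',\ell')=p^\pi(u'_j)$ has $g'=\sigma_jG_j$ and $\ell'-g'\le\sigma_j$. On the branch from $y_j$ to $u_j'$, the smaller cost atom is therefore
$$\frac{K_j}\alpha+\gamma\,\frac{g'-\ell'}{1-\alpha}\ \ge\ \frac{K_j}\alpha-\frac{K_j}{\alpha(1-\alpha)}=-\frac{K_j}{1-\alpha}.$$
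The right-hand side is the cost on the other branch. So the branch to $u_j'$, which has mass $\alpha$, is a highest $\alpha$-fraction of the cost. Hence
$$\ell(p^\pi(y_j))=\alpha\,(K_j/\alpha+\gamma g')=K_j(1+G_j),\qquad g(p^\pi(y_j))=\alpha\gamma g'=K_jG_j .$$
These formulas also give $0\in J(p^\pi(y_j))$. ∎

The conflict is visible in (10). An agent starting at $u_j$ wants to buy, since $\alpha b_j<1+G_{j-1}$. An agent starting at $y_j$ wants never to buy. It reaches channel $j$ only after losing a gamble, and from then on only its mean cost counts.

### 4.3 One initial state

**Theorem 10 (The factor $\rho_\alpha$ is optimal).** Fix rational $\alpha,\gamma\in(0,1)$ and $\varepsilon\in(0,\rho_\alpha-1)$. Given an acyclic aligned MDP, a single-action state $x_0$ and a number $v>0$, it is NP-hard to distinguish between the following cases.

(a) Some deterministic stationary policy has $\Delta^\pi(x_0)\le v$.

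(b) Every $\pi\in\Pi$ has $\Delta^\pi(x_0)>(\rho_\alpha-\varepsilon)\,v$.

Unless P = NP, no polynomial-time algorithm always finds a $(\rho_\alpha-\varepsilon)$-safe policy.

*Proof.* *Prices and weights.* Let $h=1/(\alpha(n+1))$ and $b_j=jh<1/\alpha$ for $0\le j\le n$. Define
$$W_0=1,\qquad w_j=\frac{h\,W_{j-1}}{\lambda(b_j)},\qquad W_j=W_{j-1}-w_j .$$
These numbers are positive, because $\lambda(b_j)-h=1+b_{j-1}-\alpha b_j>0$. They satisfy
$$\sum_{j=1}^k w_j\,\alpha b_j+(1+b_k)W_k=1\qquad\text{for }0\le k\le n. \tag{11}$$
Indeed, (11) holds for $k=0$, and its left side changes by $hW_{k-1}-\lambda(b_k)w_k=0$ from $k-1$ to $k$.

As $n\to\infty$,
$$\ln W_n\to-\int_0^{1/\alpha}\frac{db}{\lambda(b)}=\frac{\ln\alpha}{1-\alpha},\qquad\text{so}\qquad 1-b_nW_n\to\frac1{\rho_\alpha}.$$
We can therefore fix constants $n$ and $\xi\in(0,1)$ such that
$$1-\xi(1+1/\alpha)>(\rho_\alpha-\varepsilon)(1-b_nW_n). \tag{12}$$

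*The MDP.* Build the ladder with these prices and the channel of Lemma 8. Add a single-action state $x_0$ that moves

- to $u_j$ with probability $w_j/(Z\sigma_j)$, at cost $z-\gamma\sigma_jb_j$;
- to $y_n$ with probability $W_n/(ZK_n)$, at cost $z$.

Here $Z$ normalizes the probabilities, and $z$ is chosen to make the expected cost zero. The MDP is acyclic, aligned and of polynomial size, and $V^*=0$ still holds.

By Lemma 9, the hypothesis of Lemma 2(iv) holds at $x_0$ with this $z$, for every policy. Thus
$$\Delta^\pi(x_0)=\frac{\gamma}{\alpha Z}\,F,\qquad F=\sum_{j=1}^nw_jL_j+W_n(1+G_n). \tag{13}$$
Set $v=\gamma(1-b_nW_n)/(\alpha Z)$.

*Satisfiable formula.* Take $(\beta_j,\beta'_j)=(1,0)$ in every channel. Then $G_j=0$ and $L_j=\alpha b_j$. By (11) with $k=n$, we get $F=1-b_nW_n$, so (a) holds.

*Unsatisfiable formula.* Every policy has $|\beta_j-\beta_j'|\le\xi$ for all $j$. We have $0\le G_{j-1}\le1/\alpha$ and $\sum_jw_j\le1$. So replacing each $\beta_j$ by $\beta_j'$ changes $F$ by at most $\xi(1+1/\alpha)$.

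The resulting expression is affine in each $\beta'_j$, so its minimum over $[0,1]^n$ is attained at a vertex. At a vertex, let $k$ be the largest index with $\beta_k'=1$, or $k=0$ if there is none. Then
$$L_j\ge\alpha b_j\ \text{ for }j\le k,\qquad L_j=1+b_k\ \text{ for }j>k,\qquad G_n=b_k .$$
By (11), the expression is at least $1$. Hence $F\ge1-\xi(1+1/\alpha)$, and (12) gives (b).

The last claim follows because (13) can be evaluated in polynomial time for any given policy. ∎

The same constant has a meaning that involves no complexity assumption.

**Corollary 11 (Price of stationarity).** The supremum of $\Delta^*(x_0)/\phi_{1/\alpha}(x_0)$, over all MDPs and single-action states with $\phi_{1/\alpha}(x_0)>0$, is $\rho_\alpha$.

*Proof.* The upper bound follows from (9) as $n\to\infty$. For the lower bound, use the trivial channel in the construction above, so that every stationary policy has $F\ge1$. Consider the plan that always buys if its first transition goes to some $u_j$, and never buys if it goes to $y_n$. By Lemma 2(iv) and (11), it has $F=1-b_nW_n$. Let $n\to\infty$. ∎

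Thus one bit of memory can reduce the shortfall by a factor arbitrarily close to $\rho_\alpha$, and no plan reduces it by more.

### 4.4 All initial states

**Theorem 12 (The factor $1+1/\alpha$ is optimal).** For every $\gamma\in(0,1)$ and $1<\rho<1+1/\alpha$, there is an acyclic aligned MDP in which no $\pi\in\Pi$ is $\rho$-safe at every pair.

*Proof.* Let $B=\rho-1<1/\alpha$. The affine function $G\mapsto1+G-\rho\alpha G$ equals $1$ at $G=0$ and $\rho(1-\alpha B)>0$ at $G=B$. So there is $\theta\in(0,1)$ with $B+\theta<1/\alpha$ and
$$\rho\alpha(G+\theta)\le(1-\theta)(1+G)\qquad\text{for all }G\in[0,B]. \tag{14}$$
Take the ladder with the trivial channel, $n=\lfloor B/\theta^2\rfloor+1$ and $b_j=(j-1)\theta^2+\theta<1/\alpha$.

Suppose that $\pi$ is $\rho$-safe everywhere. Compare it at $u_j$ with the policy that always buys, and at $y_n$ with the policy that never buys. Lemma 9 gives
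$$L_j\le\rho\alpha b_j\quad\text{for all }j,\qquad G_n\le B .$$

We show by induction that $G_j\ge j\theta^2$, the case $j=0$ being trivial. Let $G=(j-1)\theta^2\le B$, and assume $G_{j-1}\ge G$. By (10) and (14),
$$(1-\beta_j)(1+G)\le L_j\le\rho\alpha(G+\theta)\le(1-\theta)(1+G).$$
So $\beta'_j=\beta_j\ge\theta$, and
$$G_j\ge\beta_j(G+\theta)+(1-\beta_j)G\ge j\theta^2 .$$
At $j=n$ this gives $G_n>B$, a contradiction. ∎

## 5. Risky control

In balanced MDPs, risky control is a linear program (Achab and Neu, 2021, Appendix B). In general MDPs, the counterpart of the shortfall is the *excess* $Q_2^\pi-Q^*$. Any risk-neutral optimal policy has nonnegative excess, so the best excess is at least zero.

**Theorem 13 (No factor for risky control).** Fix rational $\alpha,\gamma\in(0,1)$. It is NP-hard to decide whether some $\pi\in\Pi$ has $Q_2^\pi(x_0)>Q^*(x_0)$ in an acyclic MDP. Unless P = NP, the best excess cannot be approximated within any finite factor in polynomial time.

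*Proof.* Take the channel of Lemma 8 with $\xi=1/2$. Let $d$ be its depth, and put $R=(2-\alpha)/\alpha$. Both exits lead to sinks. Exit 2 has reward $0$. Exit 1 has reward $\gamma^{-d-1}$ with probability $1-\alpha$ and $-R\gamma^{-d-1}$ with probability $\alpha$, so its mean is $-\gamma^{-d-1}$.

Inside the channel $V^*=0$, and Lemma 2(iv) applies in each layer with $z=0$. The atoms $(Q_1^\pi,Q_2^\pi)$ at $u$ and $u'$ are therefore $\gamma^{-1}\beta\,(-R,1)$ and $\gamma^{-1}\beta'(-R,1)$.

Let $x_0$ move with zero reward to a state $x_1$ with two actions. Action *stop* goes to a sink with zero reward. Action *play* charges a fee of $R/2+1/4$ and moves

- to $u$ with probability $1/2$;
- to $u'$ with probability $(1-\alpha)/2$, with an additional reward $R$;
- to a sink with probability $\alpha/2$.

The expected return of *play* is negative under every policy, so $Q^*(x_0)=0$.

Consider the law (1) for *play*, before the fee. The sink and the lower atom of $u$ give nonpositive values, of total mass $\alpha$. All other values are nonnegative. Hence
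$$Q_2^\pi(x_1,\text{play})=\frac\beta2+\frac{R-\beta'}2-\Big(\frac R2+\frac14\Big)=\frac{\beta-\beta'}2-\frac14 .$$
If the formula is satisfiable, some policy has $Q_2^\pi(x_0)=\gamma/4$. Otherwise all atoms at $x_1$ are nonpositive under every policy, and $Q_2^\pi(x_0)\le0$. ∎

## 6. Illustrations

There are two simple ways to apply the methods of Achab and Neu to an unbalanced MDP. Ladders with the trivial channel show that neither has a bounded ratio.

### 6.1 Removing suboptimal actions

One can delete all actions that are suboptimal in expectation, and then solve the remaining balanced MDP. On a ladder, this leaves only the policy that never buys. Take $n=1$. By Lemma 9, this policy has shortfall $\sigma_1/\alpha$ at $u_1$, while buying has shortfall $\sigma_1b_1$. The ratio $1/(\alpha b_1)$ is unbounded as $b_1\to0$.

### 6.2 Acting greedily

One can also run safe value iteration on the full MDP, updating both atoms from $\max_aQ_1$ and $\min_aQ_2$ at the next state. Take prices $b_j=\alpha^{1-j}$. The policy that always buys has $G_j=b_j$ for $j\ge1$, so it satisfies the hypothesis of Lemma 9. By part (iii), its atoms are a fixed point of this update. The ladder is acyclic, so the iteration started from zero reaches them.

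At $y_n$, this policy has shortfall $K_n(1+\alpha^{1-n})/\alpha$. The policy that never buys has shortfall $K_n/\alpha$, by the gamble computation at the end of the proof of Lemma 9. The ratio is thus at least $1+\alpha^{1-n}$, which is exponential in the number of states.

## 7. Conclusion

Without balance, safe control can still be solved up to a constant factor. That factor is exactly $\rho_\alpha$ for efficient planning from one initial state (unless P = NP), and exactly $1+1/\alpha$ for all initial states at once. Requiring the maximizers of $Q_1^\pi$ to be the minimizers of $Q_2^\pi$ improves neither constant. Risky control has no such guarantee. We leave open whether the running time of Algorithm 1 can be made polynomial in $\log(1/(1-\gamma))$, and what the thresholds are for three or more atoms.

## Appendix A. A polynomial-time implementation

Let $M=1+\max|c|/(1-\gamma)$. Taking $z=0$ in (2) shows that $\mathcal B_{x,a}[0]\le\max|c|\,\mathbf 1$. By Lemma 2, backups therefore map $[0,M]^2$ into itself, and all plans lie in this square.

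**Lemma 14 (Approximating the plans).** Let $\eta,\zeta\in(0,1)$, and let $T$ be an integer with $\gamma^TM\le\zeta/4$. In time polynomial in the input size, $T$, $1/\eta$ and $\log(1/\zeta)$, one can compute finite sets $\hat S(x,a)$ such that:

(i) every $\hat p\in\hat S(x,a)$ satisfies $\hat p\ge p$ for some $p\in S(x,a)$;

(ii) for every $p\in S(x,a)$, some $\hat p\in\hat S(x,a)$ satisfies $\hat p\le p+(\eta\,\ell(p)+\zeta)\mathbf 1$.

*Proof.* Let $\theta=\alpha\eta/(2T)$. Let $\Lambda$ consist of the numbers $M(1+\theta)^{-i}$ for $i=0,1,\dots$, down to the first one below $\zeta/(4T)$. Rounding $v\in[0,M]$ up to $\Lambda$ adds at most $\theta v+\zeta/(4T)$.

Put $\hat S_0(x,a)=\{(M,M)\}$. Let $\hat S_{k+1}(x,a)$ be the set of $\hat p\in\Lambda^2$ such that $\hat p\ge\mathcal B_{x,a}[\hat p']$ for some random $\hat p'\in\bigcup_{a'}\hat S_k(Y,a')$. We output $\hat S=\hat S_T$.

*Running time.* To test membership in $\hat S_{k+1}(x,a)$, take as unknowns the conditional laws of $\hat p'$ given $Y$. For fixed $z$, both coordinates of (2) are linear in these unknowns. The minimum over $z$ is attained at a point where two of the three terms in (2) are equal, for some value of $(Y,\hat p')$. There are at most $3|\mathcal X||\Lambda|^2$ such points. Membership thus reduces to polynomially many linear programs of polynomial size.

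(i) This follows by induction from the monotonicity of the backup.

(ii) Suppose that (ii) holds for $\hat S_k$ with parameters $(\eta_k,\zeta_k)$. This is true for $k=0$ with $(0,M)$. Write $p=\mathcal B_{x,a}[p']$, and approximate $p'$ by $\hat p'$ outcome by outcome. Lemma 2(ii)–(iii) gives
$$\mathcal B_{x,a}[\hat p']\le p+(\eta_k\,\ell(p)+\gamma\zeta_k)\mathbf 1 .$$
Round up to $\Lambda^2$, and use $p\le(\ell(p)/\alpha)\mathbf 1$. This proves (ii) for $\hat S_{k+1}$ with
$$\eta_{k+1}=(1+\theta)\eta_k+\frac\theta\alpha,\qquad\zeta_{k+1}=(1+\theta)\gamma\zeta_k+\frac{\zeta}{4T}.$$
Since $(1+\theta)^T\le2$, we get $\eta_T\le2T\theta/\alpha=\eta$ and $\zeta_T\le2\gamma^TM+\zeta/2\le\zeta$. ∎

*Proof of Theorem 6(iii).* Run Algorithm 1 with the sets of Lemma 14, where $Tn\eta\le1/2$. Fix $j$, and let $e$ and $\mathcal E$ be as in Lemma 4 for $t=t_j$ and $\pi=\pi_j$.

*The error in one step.* On plans we have $\ell\le f_t/t$. Also $f_t(\mathbf 1)=\lambda(t)\le1/\alpha$ and $\lambda(t)/t\le n$. By Lemma 14,
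$$\phi_t(x,\pi_j(x))\le\min_a\min_{\hat S(x,a)}f_t\le(1+n\eta)\,\phi_t(x)+\zeta/\alpha .$$
So $e\le n\eta\,\phi_t+\zeta/\alpha$. We also have the crude bound $e\le M/\alpha$.

*The accumulated error.* Iterating the first inequality of (8) gives $\gamma^k\,\mathbb E\phi_t(X_k)\le\phi_t(x_0)+\mathcal E(x_0)$ for all $k$. Splitting the series for $\mathcal E$ at $k=T$, we obtain
$$\mathcal E(x_0)\le Tn\eta\,\big(\phi_t(x_0)+\mathcal E(x_0)\big)+\frac{2\zeta}{\alpha(1-\gamma)} .$$
Since $\phi_t(x_0)\le\Delta^*(x_0)$, it follows that
$$\mathcal E(x_0)\le2Tn\eta\,\Delta^*(x_0)+\frac{4\zeta}{\alpha(1-\gamma)} .$$
After division by $\alpha$, the coefficient of $\mathcal E$ in Lemma 4 is $1+n\lambda(t)\le2n/\alpha$. Evaluate each $\pi_j$ to accuracy $\zeta$ in step 3. By Lemmas 4 and 5, the output $\pi$ satisfies
$$\Delta^\pi(x_0)\le\Big(\rho_{\alpha,n}+\frac{4Tn^2\eta}\alpha\Big)\Delta^*(x_0)+\frac{10\,n\,\zeta}{\alpha^2(1-\gamma)}. \tag{15}$$

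*Removing the additive term.* For a deterministic policy, fix the order of the values in (1) at the fixed point. Each atom is then a convex combination of these values, with rational weights of polynomial bit length. So the vector $q$ of all atoms solves a system $q=b+\gamma Wq$, with $W$ stochastic and coefficients of polynomial bit length. The same holds for $Q^*$. By Cramer's rule there is an explicit $\omega>0$, of polynomial bit length, such that every deterministic policy has $\Delta^\pi(x_0)=0$ or $\Delta^\pi(x_0)\ge\omega$.

Given $\varepsilon'\in(0,1/2)$, choose the parameters in this order:

1. $\zeta$, so that the last term of (15) is at most $\varepsilon'\omega$;
2. $T=\lceil\ln(4M/\zeta)/(1-\gamma)\rceil$;
3. $\eta=\alpha\varepsilon'/(4Tn^2)$.

If $\Delta^\pi(x_0)=0$, there is nothing to prove. Otherwise the last term of (15) is at most $\varepsilon'\Delta^\pi(x_0)$, and
$$\Delta^\pi(x_0)\le\frac{\rho_{\alpha,n}+\varepsilon'}{1-\varepsilon'}\,\Delta^*(x_0).$$
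Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$. For the factor $\rho_\alpha+\varepsilon$, take $n$ of order $1/\varepsilon$. For the factor $1+1/\alpha+\varepsilon$, take $n=1$, in which case the output does not depend on $x_0$. ∎
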